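# Minimax Optimality of Ridge-Type Rank Criteria in a High-Dimensional Normal Linear Model with Bounds on the Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the rank of the coefficient matrix in a normal multivariate linear model with $p$ responses, $q$ hypothesis degrees of freedom and $N\ge q$ error degrees of freedom. The covariance matrix is unknown, but its characteristic roots lie in a known interval whose endpoints have ratio $\kappa$. We let $p,q\to\infty$ with rank $o(\min(p,q))$, and $p$ may exceed $N$ by any factor. The ratio $\kappa$ may diverge if $p/N$ stays away from one. We prove that the exact threshold on the smallest nonzero noncentrality root for uniformly consistent estimation is

$$\max_{1\le s\le\kappa}\Big[q(s-1)+\sqrt{q\{ps^2-N(s-1)^2\}}\Big].$$

Below the threshold by a fixed factor, no estimator is uniformly consistent. Above it by a fixed factor, an explicit ridge-type criterion is. The formula also tells exactly when regularization improves on the ordinary characteristic roots. The criterion can be adapted to an unknown $\kappa$ in a compact range, and also to an unknown scale if $p/N$ has a positive finite limit and $q/p\to0$.

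*AMS subject classification:* primary 62H12; secondary 62C20, 62H30

*Key Words and Phrases:* Consistency property, Dimensionality, Discriminant analysis, High-dimensional framework, Minimax threshold, Multivariate linear model, Rank, Ridge-type criteria.

## 1 Introduction

This paper is concerned with the rank of the coefficient matrix in a multivariate linear model. In regression this is the number of latent predictors, and in discriminant analysis it is the number of discriminant functions that separate the groups. It is traditionally estimated by sequential likelihood ratio tests (Anderson (1951)) or by model selection criteria (Fujikoshi and Veitch (1979)). Both use the characteristic roots of $\mathbf S_h\mathbf S_e^{-1}$, where $\mathbf S_h$ and $\mathbf S_e$ are the $p\times p$ hypothesis and error matrices, with $q$ and $N$ degrees of freedom.

Fujikoshi and Sakurai (2016) gave sufficient conditions for AIC, BIC and $\mathrm C_p$ to be consistent when $q$ is fixed and $p/N\to c<1$. For a singular $\mathbf S_e$ they proposed ridge-type criteria, which use the roots of $\mathbf S_h(\mathbf S_e+\mu\mathbf I)^{-1}$. They studied the case $p>N$ only by simulation, and left open the case of many explanatory variables. Their proposal raises two questions. How strong must the signal be for the rank to be recoverable at all, in particular when $p>N$? And does a ridge-type criterion lose anything against the best possible estimator?

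Sharp answers are known in two extreme cases. For a signal of rank one and proportional dimensions, Johnstone and Onatski (2020) treated tests based on the roots. The threshold for the noncentrality root is $\sqrt{pq}$ if the covariance matrix $\boldsymbol\Sigma$ is known, and

$$\tau_\infty=\frac{pq+\sqrt{pqN(N+q-p)}}{N-p}\qquad(p<N) \tag{1}$$

if $\boldsymbol\Sigma$ is completely unknown. For several roots above this threshold, see Hou, Zhang, Bai and Hu (2023). Bunea, She and Wegkamp (2011) and Bing and Wegkamp (2019) allow any $p$. They assume independent errors with a common variance, and require noncentrality roots larger than a multiple of $(\sqrt p+\sqrt q)^2$. Regularized tests for unknown $\boldsymbol\Sigma$ were developed by Chen, Paul, Prentice and Wang (2011), Li, Aue and Paul (2020) and Li (2025), with tuning carried out within the proposed family of tests.

We answer both questions when the errors are normal and the roots of $\boldsymbol\Sigma$ lie in a known interval, scaled to be $[1/\kappa,1]$. Our framework is

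$$p\to\infty,\qquad q\to\infty,\qquad q\le N,\qquad \text{rank}=o(\min(p,q)).$$

If $\kappa$ is bounded, no relation between $p$ and $N$ is needed. Otherwise we require $p/N$ to stay away from one. We show that the threshold over all estimators is

$$\tau(\kappa)=\max_{1\le s\le\kappa}F(s),\qquad F(s)=q(s-1)+\sqrt{q\{ps^2-N(s-1)^2\}}, \tag{2}$$

where $s$ is restricted to values with a nonnegative radicand. It is attained by a ridge-type criterion whose ridge and penalty are computed from $\mathbf S_e$. The threshold increases from $\sqrt{pq}$ at $\kappa=1$, reaches (1) at a finite value of $\kappa$ when $p<N$, and remains finite when $p\ge N$.

The main tool is a lemma on the number of negative roots of a sum of Gaussian rank-one matrices with weights of both signs. It holds without conditions on the ratios of the dimensions. Its proof adds one observation at a time while following a resolvent. This idea comes from the barrier method of Batson, Spielman and Srivastava (2012), developed for random matrices by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). It is also a discrete form of the method of characteristics (von Soosten and Warzel (2019)). The lower bound uses a prior that perturbs $\boldsymbol\Sigma$ in the direction of the signal, a device due to Kiefer and Schwartz (1965). It is analyzed by a second moment calculation of the kind in Perry, Wein, Bandeira and Moitra (2018).

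Section 2 describes the model and the criterion. Section 3 determines what the criterion estimates for general tuning parameters. Section 4 gives the exact threshold, its consequences and the adaptive versions. Section 5 contains concluding remarks, and the proofs of the theorems are in the Appendix.

## 2 Rank Estimation Criteria

### 2.1 Multivariate Linear Model with Reduced Rank

Let the $n\times p$ matrix $\mathbf Y$ have mean $\mathbf X\boldsymbol\Theta$ and independent normal rows with covariance matrix $\boldsymbol\Sigma>\mathbf O$. Here $\mathbf X$ is a known $n\times k$ matrix of rank $k$. For a given $q\times k$ matrix $\mathbf C$ of rank $q$, we want to estimate $j_*=\operatorname{rank}(\mathbf C\boldsymbol\Theta)$. Put $N=n-k$ and $m=\min(p,q)$.

An orthogonal transformation reduces $\mathbf Y$ to three independent blocks $\mathbf Y_0,\mathbf Y_1,\mathbf Y_2$ with $k-q$, $q$ and $N$ rows. The mean of $\mathbf Y_0$ is unrestricted, the mean of $\mathbf Y_2$ is zero, and

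$$\mathrm E(\mathbf Y_1)=\mathbf M=\{\mathbf C(\mathbf X'\mathbf X)^{-1}\mathbf C'\}^{-1/2}\mathbf C\boldsymbol\Theta .$$

Then $\mathbf S_h=\mathbf Y_1'\mathbf Y_1$ and $\mathbf S_e=\mathbf Y_2'\mathbf Y_2$. The noncentrality roots $\omega_1\ge\cdots\ge\omega_{j_*}>0$ are the nonzero roots of $\mathbf M\boldsymbol\Sigma^{-1}\mathbf M'$.

For $\kappa>1$ and $\omega>0$, let $\mathcal P(\kappa,r,\omega)$ be the set of parameters such that

$$\kappa^{-1}\mathbf I\le\boldsymbol\Sigma\le\mathbf I,\qquad j_*\le r,\qquad \omega_i\ge\omega\quad(1\le i\le j_*).$$

There is no upper bound on the $\omega_i$. We also use the larger set $\mathcal P^+(\kappa,r,\omega)$, in which the lower bound on $\boldsymbol\Sigma$ is required only for the discriminant vectors:

$$\boldsymbol b'\boldsymbol\Sigma\boldsymbol b\ge\kappa^{-1}\boldsymbol b'\boldsymbol b\quad\text{for all }\boldsymbol b\text{ in the column space of }\boldsymbol\Sigma^{-1}\mathbf M'. \tag{3}$$

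An estimator $\hat j$ is *uniformly consistent* on a set if the supremum of $P(\hat j\ne j_*)$ over that set tends to zero.

### 2.2 A Ridge-Type Criterion with Tuning Parameters

The criterion has two tuning parameters $f,g>0$. Put

$$a=Nf-qg,\qquad \lambda=1-a .$$

We call a sequence $(f,g)$ *admissible* if, for a fixed $\eta\in(0,1)$ and all large $n$,

$$a\le1,\qquad p(Nf^2+qg^2)\le1-\eta,\qquad pf\le1-\eta. \tag{4}$$

Let $s_1,\dots,s_N$ be the roots of $\mathbf Y_2\mathbf Y_2'$, that is, the nonzero roots of $\mathbf S_e$ completed by zeros. If $\lambda>0$, let $\hat u$ be the solution $v$ of

$$\Psi(v):=\sum_{i=1}^N\frac{s_i/\lambda-v}{1+(a/N)(s_i/\lambda-v)}=0 \tag{5}$$

in the open interval $\mathcal I$ on which all denominators are positive. On $\mathcal I$ the function $\Psi$ is strictly decreasing and takes both signs. Hence $\hat u$ exists and is unique, and it is nonnegative. Equation (5) is a sample version of the Marčenko–Pastur equation in the form of Silverstein (1995). If $\lambda=0$, then (4) forces $p<N$, and we put $\hat u=p$.

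Define the ridge and the penalty by

$$\hat\mu=\lambda(f^{-1}-\hat u),\qquad \hat\nu=\frac{g^{-1}+\hat u}{f^{-1}-\hat u}.$$

Let $\tilde\ell_1\ge\cdots\ge\tilde\ell_m$ be the nonzero roots of $\mathbf S_h(\mathbf S_e+\hat\mu\mathbf I)^{-1}$. The criterion is

$$\mathrm{RC}_j=\sum_{i=j+1}^m\tilde\ell_i-\hat\nu(m-j),\qquad j=0,\dots,m. \tag{6}$$

Its smallest minimizer is $\hat j_{\rm RC}=\#\{i:\tilde\ell_i>\hat\nu\}$. If $f\hat u\ge1$ we put $\hat j_{\rm RC}=0$; this event will have vanishing probability. Replacing $\tilde\ell_i$ and $\hat\nu$ in (6) by $\log(1+\tilde\ell_i)$ and $\log(1+\hat\nu)$ gives an AIC-type criterion with the same minimizer.

## 3 High-Dimensional Consistency

All quantities may depend on $n$ unless they are said to be fixed. We assume the following.

**A1** (The asymptotic framework): $p\to\infty$, $q\to\infty$ and $q\le N$.

**A2** (The true rank): $j_*\le r$, where $r\ge1$ and $r/m\to0$.

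In discriminant analysis with $q+1$ groups, $q\le N$ holds whenever the average group size is at least two. The number of groups may grow arbitrarily slowly. The bound $r$ is not used by the criterion.

Define

$$\mathbf T=(\lambda\boldsymbol\Sigma^{-1}+a\mathbf I)^{-1},\qquad u=\operatorname{tr}\mathbf T,$$

and let $\gamma_1\ge\cdots\ge\gamma_{j_*}$ be the nonzero roots of the ridge-type noncentrality matrix $\mathbf M(\lambda\mathbf I+a\boldsymbol\Sigma)^{-1}\mathbf M'$. The first theorem says that the criterion counts the $\gamma_i$ above $1/g$.

**Theorem 1** *Suppose that* A1 *and* A2 *hold, that $(f,g)$ is admissible, and that*

$$\mathbf T>\mathbf O,\qquad\|\mathbf T\|=O(1),\qquad\operatorname{tr}\mathbf T^2\le(1+\eta/2)p. \tag{7}$$

*Then for every fixed $\varepsilon\in(0,1)$, with probability tending to one,*

$$\#\{i:g\gamma_i\ge1+\varepsilon\}\ \le\ \hat j_{\rm RC}\ \le\ \#\{i:g\gamma_i>1-\varepsilon\}.$$

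*In particular, $P(\hat j_{\rm RC}>j_*)\to0$ whatever the signal strengths are.*

The theorem holds along every sequence of parameters, and therefore gives uniform statements.

**Corollary 1** *Suppose that* A1 *and* A2 *hold and that $(f,g)$ is admissible. Then $\hat j_{\rm RC}$ is uniformly consistent on $\mathcal P^+(\kappa,r,\omega)$ if*

$$\liminf\frac{g\,\omega}{1+\lambda(\kappa-1)}>1. \tag{8}$$

Indeed, $\boldsymbol\Sigma\le\mathbf I$ gives $\mathbf T^{-1}\ge(\lambda+a)\mathbf I=\mathbf I$, so (7) holds. Write $\mathbf M\boldsymbol\Sigma^{-1/2}=\mathbf U\mathbf D^{1/2}\mathbf V'$, where $\mathbf D=\operatorname{diag}(\omega_i)$ and $\mathbf U,\mathbf V$ have orthonormal columns. The $\gamma_i$ are the roots of $\mathbf D^{1/2}\mathbf V'\mathbf T\mathbf V\mathbf D^{1/2}$, and (3) means that $\mathbf V'\boldsymbol\Sigma^{-1}\mathbf V\le\kappa\mathbf I$. Since $\mathbf V'\mathbf T\mathbf V\ge(\mathbf V'\mathbf T^{-1}\mathbf V)^{-1}$, we obtain

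$$\gamma_{j_*}\ge\frac{\omega_{j_*}}{\lambda\kappa+a}=\frac{\omega_{j_*}}{1+\lambda(\kappa-1)}. \tag{9}$$

If $a$ is positive and bounded away from zero, then $\mathbf T\le a^{-1}\mathbf I$ for every $\boldsymbol\Sigma$. In that case Corollary 1 remains true when $o(p)$ roots of $\boldsymbol\Sigma$ exceed one by arbitrary amounts, as in a factor model.

## 4 The Exact Threshold and Optimality of the Criterion

### 4.1 Theoretical Results

We add one assumption, which always holds when $\kappa$ is bounded.

**A3** (The covariance bounds): $1<\kappa<\infty$ and $\liminf\,(\kappa^{-1}+|p/N-1|)>0$.

Put $\kappa_0=\infty$ if $p\ge N$. If $p<N$, define $\kappa_0$ by

$$1-\frac1{\kappa_0}=\frac{p+\sqrt{pq(N+q-p)/N}}{N+q}. \tag{10}$$

Lemma 4 in the Appendix shows that the maximum in (2) is attained at $s=\min(\kappa,\kappa_0)$. For this $s$, let

$$\alpha=1-\frac1s,\qquad\beta=\sqrt{\frac{p-N\alpha^2}{q}} .$$

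For a fixed $\delta\in(0,1)$, let $\hat j_{\kappa,\delta}$ be the estimator $\hat j_{\rm RC}$ with

$$g=\frac{(1-\delta)\beta}{p},\qquad f=\min\Big\{\frac\alpha p,\ \frac{1-\delta}p,\ \frac{1+qg}N\Big\}. \tag{11}$$

The following is our main result.

**Theorem 2** *Suppose that* A1, A2 *and* A3 *hold.*

(1) *If $\liminf\omega/\tau(\kappa)>1$, then $\hat j_{\kappa,\delta}$ is uniformly consistent on $\mathcal P^+(\kappa,r,\omega)$ for every sufficiently small fixed $\delta$.*

(2) *If $\limsup\omega/\tau(\kappa)<1$, then no estimator is uniformly consistent on $\mathcal P(\kappa,r,\omega)$. More precisely, there is a constant $c>0$ such that for all large $n$, all $j\in\{0,\dots,r-1\}$ and every estimator $\hat j$ based on $\mathbf Y$, some parameter in $\mathcal P(\kappa,r,\omega)$ of rank $j$ or $j+1$ has $P(\hat j\neq j_*)\ge c$.*

The least favorable parameters explain the formula. The error variance equals one except in one unknown direction, where it is $1-\alpha$. The signal lies in that direction, and raises the variance of the hypothesis rows there to $1+\beta$. The direction cannot be reliably detected while $N\alpha^2+q\beta^2$ stays below $p$ by a fixed factor. Its noncentrality root is about $q(\alpha+\beta)/(1-\alpha)$, which equals $F(s)$ on the boundary $N\alpha^2+q\beta^2=p$.

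**Corollary 2** *Suppose that* A1 *and* A2 *hold, that $\limsup p/N<1$, and that $\limsup\omega/\tau_\infty<1$. Then, for any $\kappa$, no function of the roots of $\mathbf S_h\mathbf S_e^{-1}$ is uniformly consistent on $\mathcal P(\kappa,r,\omega)$.*

The distribution of these roots depends only on the $\omega_i$. Such an estimator would therefore be uniformly consistent on $\mathcal P(\kappa_0,r,\omega)$ too. This contradicts Theorem 2(2), since $\tau(\kappa_0)=\tau_\infty$ by Lemma 4.

Thus, for $p<N$, the ordinary roots attain the optimal threshold when $\kappa\ge\kappa_0$. When $\kappa<\kappa_0$ we have $\tau(\kappa)<\tau_\infty$, and no choice of penalty in AIC, BIC or $\mathrm C_p$ can recover the factor $\tau_\infty/\tau(\kappa)$.

The next theorem reduces what must be known about $\boldsymbol\Sigma$.

**Theorem 3** *Suppose that* A1 *and* A2 *hold. Fix $1<\kappa_1<\kappa_2$ and $\varepsilon>0$.*

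(1) *A single estimator is uniformly consistent on the union of the sets $\mathcal P^+(\kappa,r,(1+\varepsilon)\tau(\kappa))$ over $\kappa\in[\kappa_1,\kappa_2]$.*

(2) *Suppose also that $p/N\to c\in(0,\infty)$ and $q/p\to0$. Consider all parameters with $j_*\le r$ such that, for some $\kappa\in[\kappa_1,\kappa_2]$, the condition number of $\boldsymbol\Sigma$ is at most $\kappa$ and every $\omega_i$ is at least $(1+\varepsilon)\tau(\kappa)$. A single estimator is uniformly consistent on this set.*

Both estimators are maxima of finitely many estimators $\hat j_{\kappa,\delta}$. In (2) the data are first divided by an estimated scale.

### 4.2 Numerical Values of the Threshold

At $p=N$ we have $\tau(\kappa)=q(\kappa-1)+\sqrt{pq(2\kappa-1)}$. If $p/N\to\infty$, then $\tau(\kappa)\sim\kappa\sqrt{pq}$. If $\kappa$ is fixed, $p/N\to c\in(0,\infty)$ and $q/p\to0$, then

$$\frac{\tau(\kappa)}{\sqrt{pq}}\to\sqrt{s^2-(s-1)^2/c},$$

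where $s=\min\{\kappa,(1-c)^{-1}\}$ for $c<1$ and $s=\kappa$ for $c\ge1$. This ratio is the price of not knowing $\boldsymbol\Sigma$. Table 1 is computed from the formula, not by simulation.

Table 1. Limits of $\tau(\kappa)/\sqrt{pq}$ and $\tau_\infty/\sqrt{pq}$

| $c$ | $\kappa=2$ | $\kappa=4$ | $\kappa=10$ | ordinary roots |
|---|---|---|---|---|
| 0.5 | 1.41 | 1.41 | 1.41 | 1.41 |
| 0.9 | 1.70 | 2.45 | 3.16 | 3.16 |
| 1 | 1.73 | 2.65 | 4.36 | $\infty$ |
| 2 | 1.87 | 3.39 | 7.71 | not defined |
| 10 | 1.97 | 3.89 | 9.59 | not defined |

## 5 Concluding Remarks

Under A1–A3, $\tau(\kappa)$ is the exact threshold for uniformly consistent estimation of the rank, and a ridge-type criterion attains it. No other use of the data, including nonlinear shrinkage of $\mathbf S_e$, lowers the worst-case threshold. The size of the ridge matters. When $p$ and $N$ are comparable and $\lambda$ is bounded away from zero, $\hat\mu$ is of order $p$. The ridge $\operatorname{tr}\mathbf S_e/(np)$ of Fujikoshi and Sakurai (2016) is of order at most one in the same situation.

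The results do not cover fixed $q$, the case $q>N$, ranks proportional to $m$, or $\kappa\to\infty$ with $p/N\to1$. Normality is used throughout. Outside Theorem 3(2), the scale of the upper bound on $\boldsymbol\Sigma$ must be known. We have not studied the critical window $\omega/\tau(\kappa)\to1$.

## Appendix

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $n_-(\cdot)$ for the number of negative roots. "Whp" means with probability tending to one. The letters $C$ and $c$ denote positive constants that do not depend on $n$. For $\boldsymbol x\sim\mathrm N_p(\mathbf 0,\mathbf I)$, symmetric $\mathbf Q$ and fixed $d$, we use the standard bounds

$$\mathrm E|\boldsymbol x'\mathbf Q\boldsymbol x|^d\le C\|\mathbf Q\|_1^d,\qquad \mathrm E|\boldsymbol x'\mathbf Q\boldsymbol x-\operatorname{tr}\mathbf Q|^d\le C\|\mathbf Q\|_F^d. \tag{12}$$

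### A.1 A Lemma on the Number of Negative Roots

**Lemma 1** *Fix $\varepsilon\in(0,1)$. For each $n$, let $\mathbf R_0$ be a nonsingular symmetric matrix with trace $u_0$, let $e_1,\dots,e_l$ be real numbers, and let $\boldsymbol x_1,\dots,\boldsymbol x_l$ be independent $\mathrm N_p(\mathbf 0,\mathbf I)$ vectors. Suppose that $e_iu_0<1$ for all $i$, and that*

$$\sum_ie_i^2\le1-\varepsilon,\qquad\max_i|e_i|\to0,\qquad\|\mathbf R_0\|_F\le1+o(1),\qquad\|\mathbf R_0\|\to0.$$

*Then whp the matrix*

$$\boldsymbol\Pi=\mathbf R_0^{-1}+\sum_{i=1}^l\Big(\frac{e_i}{1-e_iu_0}\boldsymbol x_i\boldsymbol x_i'-e_i\mathbf I\Big)$$

*is nonsingular and $n_-(\boldsymbol\Pi)=n_-(\mathbf R_0)$. Moreover, $\|\boldsymbol\Pi^{-1}\|_F=O_p(1)$ and $\operatorname{tr}\boldsymbol\Pi^{-1}=u_0+O_p(1)$.*

**Proof.** Put $\theta=\max(\|\mathbf R_0\|,\max_i|e_i|)^{1/3}\to0$. We construct symmetric matrices $\mathbf R_i$ recursively, and write

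$$S_i=\operatorname{tr}\mathbf R_i^2,\qquad Q_i=\operatorname{tr}\mathbf R_i^4,\qquad D_i=\operatorname{tr}\mathbf R_i-u_0.$$

The recursion stops at the first index $\rho$ at which $S_i>3/\varepsilon$, $Q_i>\theta^4$ or $D_i^2>1/\theta$. We put $\rho=\infty$ if there is no such index. For large $n$ we have $\rho\ge1$, since $Q_0\le\theta^6S_0$ and $D_0=0$.

*The recursion.* For $i\le\rho\wedge l$, abbreviate $\mathbf R=\mathbf R_{i-1}$, $e=e_i$ and $\boldsymbol x=\boldsymbol x_i$, and let $S,Q,D$ be the values at $i-1$. Then $\|\mathbf R\|\le\theta$. Define

$$\mathbf P=\mathbf R(\mathbf I-e\mathbf R)^{-1},\qquad\boldsymbol y=\mathbf P\boldsymbol x,\qquad\xi=e(\boldsymbol x'\mathbf P\boldsymbol x-u_0),$$

$$\chi=\frac{\xi}{1+\xi}\,1\{|\xi|\le\tfrac12\},\qquad\mathbf R_i=\mathbf P-e(1-\chi)\boldsymbol y\boldsymbol y'.$$

The roots of $\mathbf P$ are those of $\mathbf R$ multiplied by factors $1+O(|e|\theta)$. Hence $n_-(\mathbf P)=n_-(\mathbf R)$ and $\operatorname{tr}\mathbf P-\operatorname{tr}\mathbf R=e\operatorname{tr}\mathbf R\mathbf P=O(|e|)$.

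Let $d=e/(1-eu_0)$. If $\mathbf R$ is nonsingular and $|\xi|\le1/2$, then

$$1+d\,\boldsymbol x'\mathbf P\boldsymbol x=\frac{1+\xi}{1-eu_0}>0.$$

So $\mathbf P^{-1}+td\,\boldsymbol x\boldsymbol x'$ is nonsingular for all $t\in[0,1]$, and its number of negative roots does not depend on $t$. By the Sherman–Morrison formula,

$$\mathbf R_i^{-1}=\mathbf R^{-1}-e\mathbf I+d\,\boldsymbol x\boldsymbol x',\qquad n_-(\mathbf R_i)=n_-(\mathbf R). \tag{13}$$

Let $\mathrm E'$ denote expectation given $\boldsymbol x_1,\dots,\boldsymbol x_{i-1}$. By (12), $\mathrm E'(\xi-eD)^4\le Ce^4$, and $|eD|\le\theta^{5/2}$. The probability that $|\xi|>1/2$ at some step is therefore at most $C\sum e_i^4\to0$. We also have $|\chi|\le1$ and $\mathrm E'\chi^4\le Ce^4(1+|D|)^4$.

The increment $\boldsymbol\Delta=\mathbf R_i-\mathbf R=e\mathbf R\mathbf P-e(1-\chi)\boldsymbol y\boldsymbol y'$ is the sum of

$$\boldsymbol\Delta_1=-e(\boldsymbol y\boldsymbol y'-\mathbf P^2),\qquad\boldsymbol\Delta_2=e\chi\,\boldsymbol y\boldsymbol y'-e^2\mathbf R\mathbf P^2 .$$

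All fixed moments of $|\boldsymbol y|$ are bounded by (12). Thus

$$\mathrm E'\boldsymbol\Delta_1=\mathbf O,\qquad\mathrm E'\|\boldsymbol\Delta\|_1^4\le Ce^4,\qquad\mathrm E'\|\boldsymbol\Delta_2\|_1^2\le Ce^4(1+|D|)^2. \tag{14}$$

We now show that each reason for stopping has vanishing probability.

*The trace.* By (14), $\mathrm E'D_i^2\le D^2+Ce^2(1+D^2)$. Since $\sum e_i^2\le1$, iteration gives $\mathrm ED_{\rho\wedge l}^2\le C$. Hence $P(D_{\rho\wedge l}^2>1/\theta)\le C\theta$.

*The fourth power.* Expanding and using the Cauchy–Schwarz inequality,

$$Q_i\le Q+4\operatorname{tr}\mathbf R^3\boldsymbol\Delta+8\|\mathbf R\boldsymbol\Delta\|_F^2+3\|\boldsymbol\Delta\|_F^4 .$$

By (12), $\mathrm E'(\boldsymbol y'\mathbf R^3\boldsymbol y)^2\le C\theta^2Q^2$. Therefore

$$|\mathrm E'\operatorname{tr}\mathbf R^3\boldsymbol\Delta|=|\mathrm E'\operatorname{tr}\mathbf R^3\boldsymbol\Delta_2|\le Ce^2(1+|D|)\theta Q\le Ce^2Q .$$

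Next, $\|\mathbf R\boldsymbol\Delta\|_F\le|e|\,\|\mathbf R^2\mathbf P\|_F+2|e|\,|\mathbf R\boldsymbol y|\,|\boldsymbol y|$ and $\mathrm E'|\mathbf R\boldsymbol y|^4\le CQ^2$. So $\mathrm E'\|\mathbf R\boldsymbol\Delta\|_F^2\le Ce^2Q$. Altogether $\mathrm E'Q_i\le(1+Ce^2)Q+Ce^4$, and

$$\mathrm EQ_{\rho\wedge l}\le C\Big(Q_0+\sum e_i^4\Big)\le C\theta^6 .$$

Hence $P(Q_{\rho\wedge l}>\theta^4)\le C\theta^2$.

*The second power.* We have $S_i-S=2\operatorname{tr}\mathbf R\boldsymbol\Delta+\|\boldsymbol\Delta\|_F^2$ and

$$\mathrm E'\|\boldsymbol\Delta_1\|_F^2=e^2\{(\operatorname{tr}\mathbf P^2)^2+\operatorname{tr}\mathbf P^4\}=e^2\{S^2+O(\theta)\}.$$

Using (14), $\|\mathbf R\|\le\theta$ and $|D|\le\theta^{-1/2}$, we get

$$\mathrm E'(S_i-S)=e^2\{S^2+O(\theta^{1/2})\},\qquad\mathrm E'(S_i-S)^2\le Ce^2\theta^2 .$$

Put $b=1+\varepsilon/2$. By Doob's inequality, whp

$$S_i\le b+\sum_{t\le i}e_t^2S_{t-1}^2\qquad\text{for all }i\le\rho\wedge l .$$

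The increasing function $z(t)=b/(1-bt)$ satisfies $z(t)=b+\int_0^tz^2$. By induction, $S_i\le z(\sum_{t\le i}e_t^2)\le z(1-\varepsilon)\le3/\varepsilon$.

Consequently, whp $\rho=\infty$ and (13) holds at every step. On this event $\mathbf R_l=\boldsymbol\Pi^{-1}$ and $n_-(\boldsymbol\Pi)=n_-(\mathbf R_0)$. The last two claims follow from the bounds on $S_l$ and $\mathrm ED^2_{\rho\wedge l}$. ∎

### A.2 The Proof of Theorem 1

We work under the assumptions of Theorem 1. Put $h=\sqrt{pm}$. By (4), $f\le1/h$ and $g\le1/h$. Call a real sequence $w$ *intermediate* if

$$\frac{|w|}h\to0,\qquad\frac{|w|}{\sqrt p+rp/h}\to\infty .$$

Such sequences exist because $\sqrt p/h=m^{-1/2}$ and $rp/h^2=r/m$.

By (7), $0<u\le(1+\eta/2)^{1/2}p$. So, for large $n$, every number within $2|w|$ of $u$ lies in $(-1/g,1/f)$. On this interval the function

$$d_e(v)=\frac e{1-ev}$$

is nondecreasing in $v$, for each $e\in[-g,f]$.

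**Lemma 2** *Let $w$ be intermediate, and let $e_1,\dots,e_l\in[-g,f]$ satisfy $p\sum e_i^2\le1-\eta$ and $|\sum e_i-a|\le r/h$. Put*

$$\mathbf T_w=\Big\{\lambda\boldsymbol\Sigma^{-1}+\sum_id_{e_i}(w)\mathbf I\Big\}^{-1}.$$

*Let $\mathbf E$ be a nonrandom symmetric matrix of rank at most $r$ with $\|\mathbf E\|=O(p/h)$, such that $\mathbf R_0=\mathbf T_w-\mathbf E$ is nonsingular. Put $v=w+\operatorname{tr}\mathbf R_0$.*

(1) *For large $n$, $(1-o(1))\mathbf T\le\mathbf T_w\le(1+o(1))\mathbf T$, $|\operatorname{tr}\mathbf T_w-u|\le|w|$, and $|v-u-w|\le(1-\eta/3)|w|$.*

(2) *For independent $\mathrm N_p(\mathbf 0,\mathbf I)$ vectors $\boldsymbol x_i$, the matrix*

$$\boldsymbol\Pi=\lambda\boldsymbol\Sigma^{-1}+(\mathbf R_0^{-1}-\mathbf T_w^{-1})+\sum_id_{e_i}(v)\boldsymbol x_i\boldsymbol x_i'$$

*is whp nonsingular with $n_-(\boldsymbol\Pi)=n_-(\mathbf R_0)$. Moreover, $\|\boldsymbol\Pi^{-1}\|_F=O_p(\sqrt p)$ and $\operatorname{tr}\boldsymbol\Pi^{-1}=v-w+O_p(\sqrt p)$.*

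**Proof.** Let $e_i^\circ=d_{e_i}(w)=e_i(1+o(1))$ and $\zeta=\sum e_i^\circ-a$. Then

$$|\zeta|\le|w|\sum e_ie_i^\circ+r/h\le(1-\eta+o(1))\,|w|/p\to0 .$$

We have $\mathbf T_w=\mathbf T(\mathbf I+\zeta\mathbf T)^{-1}$, which gives the first claim. By (7),

$$|\operatorname{tr}\mathbf T_w-u|=|\zeta|\operatorname{tr}\mathbf T\mathbf T_w\le(1-\eta/2+o(1))|w| .$$

Also $|\operatorname{tr}\mathbf E|=O(rp/h)=o(|w|)$. This proves (1).

Next, $\|\mathbf E\|=o(\sqrt p)$ and $\|\mathbf E\|_F^2=O(rp/m)=o(p)$. Further,

$$1-e_i^\circ\operatorname{tr}\mathbf R_0=\frac{1-e_iv}{1-e_iw}>0,\qquad\frac{e_i^\circ}{1-e_i^\circ\operatorname{tr}\mathbf R_0}=d_{e_i}(v).$$

With $L=\{(1+\eta/2)p\}^{1/2}$, Lemma 1 applies to $\mathbf R_0/L$ and the numbers $Le_i^\circ$, with $\varepsilon=\eta/3$. The matrix in that lemma is $L\boldsymbol\Pi$, and (2) follows. ∎

**Lemma 3** *For every intermediate $w$, $|\hat u-u|\le2|w|$ whp.*

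**Proof.** If $\lambda=0$, then $\hat u=u=p$. Let $\lambda>0$ and $e=a/N$. Since $q\le N$, we have $e\in[-g,f]$ and

$$pNe^2\le p\max(Nf^2,qg^2)\le1-\eta .$$

Let $\boldsymbol x_1',\dots,\boldsymbol x_N'$ be the rows of $\mathbf Y_2\boldsymbol\Sigma^{-1/2}$. Apply Lemma 2 to $\boldsymbol x_2,\dots,\boldsymbol x_N$, with all $e_i=e$ and $\mathbf E=\mathbf O$. The resulting $v$ is nonrandom and satisfies $|v-u|\le2|w|$. With $d=d_e(v)$, the matrix $\boldsymbol\Pi=\lambda\boldsymbol\Sigma^{-1}+d\sum_{i\ge2}\boldsymbol x_i\boldsymbol x_i'$ is whp positive definite. By (12),

$$\varphi:=\boldsymbol x_1'\boldsymbol\Pi^{-1}\boldsymbol x_1=v-w+O_p(\sqrt p). \tag{15}$$

Thus $(1-ev)(1+d\varphi)=1+e(\varphi-v)=1+o_p(1)$, and $\boldsymbol\Pi+d\,\boldsymbol x_1\boldsymbol x_1'>\mathbf O$ whp.

Put $\mathbf G=\mathbf Y_2\mathbf Y_2'/\lambda$. The last inequality is equivalent to

$$\mathbf I+e(\mathbf G-v\mathbf I)=(1-ev)(\mathbf I+d\mathbf G)>\mathbf O,$$

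that is, to $v\in\mathcal I$. Let $\boldsymbol\Phi=(\mathbf G-v\mathbf I)\{\mathbf I+e(\mathbf G-v\mathbf I)\}^{-1}$, so that $\Psi(v)=\operatorname{tr}\boldsymbol\Phi$. The $(1,1)$ element of $(\mathbf I+d\mathbf G)^{-1}$ is $(1+d\varphi)^{-1}$. This gives

$$\Phi_{11}=\frac{\varphi-v}{1+e(\varphi-v)},$$

an identity that is immediate if $e=0$. By (15), $w\Phi_{11}<0$ whp.

We now pass from $\Phi_{11}$ to the trace. The law of $\mathbf G$ is invariant under orthogonal conjugation. Given the roots of $\mathbf G$, therefore, $\Phi_{11}$ is distributed as $\sum\psi_iz_i^2/\sum z_i^2$, where the $\psi_i$ are the roots of $\boldsymbol\Phi$ and the $z_i$ are independent standard normal variables.

The variable $W=w\sum\psi_i(z_i^2-1)$ is conditionally centered, with $\mathrm EW^4\le15(\mathrm EW^2)^2$. Unless $W=0$, Hölder's inequality gives

$$P(W\ge0)\ge\frac{(\mathrm E|W|)^2}{4\mathrm EW^2}\ge\frac{(\mathrm EW^2)^2}{4\mathrm EW^4}\ge\frac1{60}.$$

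If $W=0$ the final bound is trivial. Hence

$$P\{v\in\mathcal I,\ w\Psi(v)\ge0\}\le60\,P\{v\in\mathcal I,\ w\Phi_{11}\ge0\}\to0 .$$

Since $\Psi$ is decreasing, whp $\hat u<v$ if $w>0$ and $\hat u>v$ if $w<0$. Applying this to $|w|$ and $-|w|$ proves the lemma. ∎

**The Proof of Theorem 1.** By Lemma 3, $\hat u\in(-1/g,1/f)$ whp. On this event $\hat j_{\rm RC}=n_-(\hat{\boldsymbol\Pi})$, where

$$\hat{\boldsymbol\Pi}=\boldsymbol\Sigma^{-1/2}\{\lambda\mathbf I+d_f(\hat u)\mathbf S_e+d_{-g}(\hat u)\mathbf S_h\}\boldsymbol\Sigma^{-1/2}.$$

Rotate the rows of $\mathbf Y_1$ so that $\mathbf M(\lambda\mathbf I+a\boldsymbol\Sigma)^{-1}\mathbf M'=\operatorname{diag}(\gamma_1,\dots,\gamma_{j_*},0,\dots,0)$. The last $q-j_*$ rows of $\mathbf Y_1\boldsymbol\Sigma^{-1/2}$ and the $N$ rows of $\mathbf Y_2\boldsymbol\Sigma^{-1/2}$ are then independent standard normal vectors. Call them $\boldsymbol x_i$, and give them the weights $e_i=-g$ and $e_i=f$, respectively. These weights satisfy the conditions of Lemma 2.

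We treat two cases together:

- Case $(+)$: $J=\{i\le j_*:g\gamma_i\ge1+\varepsilon\}$, and $w>0$ is intermediate.
- Case $(-)$: $J=\{i\le j_*:g\gamma_i\le1-\varepsilon\}$, and $w<0$ is intermediate.

Let $\mathbf W=\mathbf M_J+\mathbf Z$ consist of the rows of $\mathbf Y_1\boldsymbol\Sigma^{-1/2}$ indexed by $J$, where $\mathbf M_J$ is its mean. Put

$$v_1=u+w,\qquad\boldsymbol\Gamma=\mathbf M_J\mathbf T_w\mathbf M_J',\qquad\mathbf H=\mathbf W\mathbf T_w\mathbf W'-(g^{-1}+v_1)\mathbf I .$$

If $J$ is empty, the terms involving $\mathbf W$ are omitted below and $\mathbf E=\mathbf O$.

The Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^{|J|}$ (Vershynin (2018), Sections 4.4 and 6.2) give

$$\|\mathbf Z\mathbf T_w\mathbf Z'-(\operatorname{tr}\mathbf T_w)\mathbf I\|=O_p(\sqrt{rp})=o_p(1/g).$$

The $|J|\times|J|$ matrix $\boldsymbol\Gamma^{-1/2}\mathbf M_J\mathbf T_w\mathbf Z'$ has independent centered normal columns with covariance matrix at most $\|\mathbf T_w\|\mathbf I$. Its norm is therefore $O_p(\sqrt r)=o_p(g^{-1/2})$. Finally, $|\operatorname{tr}\mathbf T_w-v_1|\le2|w|=o(1/g)$. With $\mathbf B=\boldsymbol\Gamma+g^{-1}\mathbf I$, these bounds give

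$$\big\|\mathbf B^{-1/2}\{\mathbf H-(\boldsymbol\Gamma-g^{-1}\mathbf I)\}\mathbf B^{-1/2}\big\|=o_p(1).$$

By Lemma 2(1), the roots of $\boldsymbol\Gamma$ are $\gamma_i(1+o(1))$, $i\in J$. So whp $\mathbf H\ge c\mathbf B$ in case $(+)$, and $\mathbf H\le-c\mathbf B$ in case $(-)$.

Set $\mathbf E=\mathbf T_w\mathbf W'\mathbf H^{-1}\mathbf W\mathbf T_w$. It has rank at most $r$, and whp

$$\|\mathbf E\|\le C\|\mathbf B^{-1/2}\mathbf W\mathbf T_w\|^2\le C(1+g\|\mathbf Z\|^2)\le Cp/h .$$

By Woodbury's formula, $\mathbf R_0=\mathbf T_w-\mathbf E$ has inverse $\mathbf T_w^{-1}+d_{-g}(v_1)\mathbf W'\mathbf W$. Its number of negative roots equals the number of positive roots of $\mathbf H$. This is $|J|$ in case $(+)$ and $0$ in case $(-)$.

Lemma 2 holds along every sequence of matrices $\mathbf E$ with the stated bounds, hence uniformly over them. We may thus apply it conditionally on $\mathbf W$. Whp the matrix

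$$\boldsymbol\Pi=\lambda\boldsymbol\Sigma^{-1}+d_{-g}(v_1)\mathbf W'\mathbf W+\sum_id_{e_i}(v)\boldsymbol x_i\boldsymbol x_i'$$

has $|J|$ negative roots in case $(+)$, and is positive definite in case $(-)$. Lemma 3 applied to $\eta w/6$ gives $|\hat u-u|\le\eta|w|/3$ whp.

In case $(+)$, Lemma 2(1) now gives $\hat u\le\min(v,v_1)$. Each $d_e$ is nondecreasing, and the signal rows outside $J$ enter $\hat{\boldsymbol\Pi}$ with a negative coefficient. Hence $\hat{\boldsymbol\Pi}\le\boldsymbol\Pi$, and $n_-(\hat{\boldsymbol\Pi})\ge|J|$.

In case $(-)$, we have $\hat u\ge\max(v,v_1)$. Deleting from $\hat{\boldsymbol\Pi}$ the $j_*-|J|$ rank-one terms of the signal rows outside $J$ leaves a matrix that is at least $\boldsymbol\Pi>\mathbf O$. Hence $n_-(\hat{\boldsymbol\Pi})\le j_*-|J|$. These are the two inequalities of the theorem. ∎

### A.3 The Proof of Theorem 2

**Lemma 4** *The function $F$ is strictly increasing for $s<\kappa_0$ and strictly decreasing for $s>\kappa_0$. If $p<N$, then $F(\kappa_0)=\tau_\infty$. With $\alpha,\beta$ as in Section 4.1 and $\lambda_0=1+(q\beta-N\alpha)/p$, we have $\beta>0$, $\lambda_0\ge0$ and*

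$$\tau(\kappa)=\frac{q(\alpha+\beta)}{1-\alpha}=\frac{p\{1+\lambda_0(\kappa-1)\}}\beta. \tag{16}$$

*Under* A1 *and* A3 *there is a constant $c_0\in(0,1)$ such that, for all large $n$, $q\beta^2\ge c_0p$, and either $\alpha\le1-c_0$ or $p\ge(1+c_0)N$.*

**Proof.** First regard $\alpha,\beta,\lambda_0$ as functions of a general $s$. Then $F=q(\alpha+\beta)/(1-\alpha)$. Using $N\alpha^2+q\beta^2=p$, we find

$$\frac{dF}{d\alpha}=\frac{p\lambda_0}{\beta(1-\alpha)^2},\qquad F=\frac{p\{1+\lambda_0(s-1)\}}\beta .$$

The function $\lambda_0$ is strictly decreasing in $\alpha$ and positive at $\alpha=0$. If $p\ge N$, it is positive on $[0,1)$. If $p<N$, it has a unique zero in $(0,\sqrt{p/N})$. Solving the resulting quadratic equation gives (10), and $F=p/\beta=\tau_\infty$ at that point. At the maximizer, either $s=\kappa$ or $\lambda_0=0$. This proves (16).

We have $1-\alpha\ge\max(\kappa^{-1},1-\sqrt{p/N})$, so A3 gives the stated alternative. From $\lambda_0\ge0$ we get $p\le\alpha(p+q\beta)+q\beta^2$. Since $q\le N$, both $\alpha$ and $\beta$ are at most $\sqrt{p/q}$. Hence

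$$p(1-\alpha)\le q\beta(\alpha+\beta)\le2\beta\sqrt{pq},$$

that is, $q\beta^2\ge p(1-\alpha)^2/4$. Also $q\beta^2\ge p-N$. In both cases of the alternative, $q\beta^2/p$ is bounded away from zero. ∎

**The Proof of Theorem 2(1).** The choice (11) satisfies $a\le1$, $pf\le1-\delta$ and

$$p(Nf^2+qg^2)\le\frac{N\alpha^2+(1-\delta)^2q\beta^2}p\le1-c_0\delta .$$

So it is admissible with $\eta=c_0\delta$. Moreover,

$$\lambda=1+qg-Nf\le\lambda_0+\frac Np\max(\alpha-1+\delta,\,0).$$

Let $\delta<c_0$. If $\alpha\le1-c_0$, then $\lambda\le\lambda_0$. Otherwise $\lambda_0\ge1-N/p\ge c_0N/p$, and $\lambda\le\lambda_0(1+\delta/c_0)$. In both cases (16) gives

$$\frac{1+\lambda(\kappa-1)}g\le\frac{1+\delta/c_0}{1-\delta}\,\tau(\kappa). \tag{17}$$

For small $\delta$, condition (8) holds, and Corollary 1 applies. ∎

**The Proof of Theorem 2(2).** Choose a fixed $\delta\in(0,1/2)$ such that $\omega\le(1-2\delta)\tau(\kappa)$ for large $n$, and put $\beta_1=(1-\delta)\beta$. All estimates below are uniform in $j<r$.

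Let $P_0$ be the distribution with $\boldsymbol\Sigma=\mathbf I$, $\mathrm E(\mathbf Y_0)=\mathbf O$ and $\mathbf M=\mathbf M_0$. Here $\mathbf M_0$ has $\sqrt\omega\,\mathbf I_j$ in its upper left corner and zeros elsewhere. This parameter has rank $j$ and belongs to $\mathcal P(\kappa,r,\omega)$.

Let $P_1$ be the mixture over the following prior. Draw a unit vector $\boldsymbol v$ uniformly in the span of the last $p-j$ coordinates, and put

$$\boldsymbol\Sigma=\mathbf I-\alpha\boldsymbol v\boldsymbol v',\qquad\mathbf M=\mathbf M_0+\boldsymbol b\boldsymbol v' .$$

Here $b_i=0$ for $i\le j$ and $b_i=\sqrt{\beta_1}\,\epsilon_i+\sqrt\alpha\,z_i$ for $i>j$, with independent random signs $\epsilon_i$ and standard normal variables $z_i$. Give each row of $\mathbf Y_0$ the mean $\sqrt\alpha\,z\,\boldsymbol v'$, with its own independent standard normal $z$.

The roots of $\boldsymbol\Sigma$ lie in $[1/\kappa,1]$, and the rank is almost surely $j+1$. The noncentrality roots are $\omega$, repeated $j$ times, and $|\boldsymbol b|^2/(1-\alpha)$. For $i>j$, the variable $b_i^2$ has mean $\alpha+\beta_1$ and variance at most $2(\alpha+\beta_1)^2$. By (16),

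$$\frac{|\boldsymbol b|^2}{1-\alpha}\ge(1-\delta-o_p(1))\,\tau(\kappa).$$

Thus the prior probability of $\mathcal P(\kappa,r,\omega)$ tends to one.

Subtract $\mathbf M_0$ from $\mathbf Y_1$. Under $P_0$ all rows are then $\mathrm N_p(\mathbf 0,\mathbf I)$. Under $P_1$, given $\boldsymbol v$, the rows are independent and of three kinds:

- the rows of $\mathbf Y_0$ are $\mathrm N_p(\mathbf 0,\mathbf I)$;
- $N+j$ rows are $\mathrm N_p(\mathbf 0,\mathbf I-\alpha\boldsymbol v\boldsymbol v')$;
- $q-j$ rows are equal mixtures of $\mathrm N_p(\pm\sqrt{\beta_1}\,\boldsymbol v,\mathbf I)$.

Let $t$ be the inner product of two independent copies of $\boldsymbol v$. Gaussian integration, row by row, gives

$$\mathrm E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\mathrm E\big[\{\cosh(\beta_1t)\}^{q-j}(1-\alpha^2t^2)^{-(N+j)/2}\big].$$

We use $\cosh x\le e^{x^2/2}$, $e^{t^2}\le(1-t^2)^{-1}$ and $1-\alpha^2t^2\ge(1-t^2)^{\alpha^2}$. The expectation is then at most $\mathrm E(1-t^2)^{-K/2}$, where

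$$K=q\beta_1^2+(N+j)\alpha^2\le(1-c_0\delta)p+r .$$

Since $t^2$ has the beta distribution with parameters $1/2$ and $(p-j-1)/2$, Stirling's formula gives

$$\mathrm E(1-t^2)^{-K/2}=\frac{B\big(\tfrac12,\tfrac{p-j-1-K}2\big)}{B\big(\tfrac12,\tfrac{p-j-1}2\big)}\le(c_0\delta)^{-1/2}+o(1).$$

By the Cauchy–Schwarz inequality, every estimator satisfies

$$P_1(\hat j=j+1)\le C\,P_0(\hat j\ne j)^{1/2}.$$

Let $R$ be its maximum error probability over the parameters of rank $j$ or $j+1$ in $\mathcal P(\kappa,r,\omega)$. Then $1-R-o(1)\le C\sqrt R$, so $R$ is bounded away from zero. ∎

### A.4 The Proof of Theorem 3

(1) Let $\mathcal K$ consist of the numbers $1+(\kappa_1-1)(1+\delta)^i$, $i\ge0$, up to and including the first one above $\kappa_2$. Consider the estimator $\max_{\kappa'\in\mathcal K}\hat j_{\kappa',\delta}$. By Theorem 1, whp none of these finitely many estimators exceeds $j_*$.

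Given $\kappa\in[\kappa_1,\kappa_2]$, let $\kappa'$ be the least element of $\mathcal K$ with $\kappa'\ge\kappa$. The function $F(s)/(s-1)$ is decreasing, so $\tau(\kappa')\le(1+\delta)\tau(\kappa)$. Since $\kappa'\le2\kappa_2$, the constant $c_0$ of Lemma 4 can be chosen to depend only on $\kappa_2$. For small $\delta$, (17) and Corollary 1 then give $\hat j_{\kappa',\delta}=j_*$ whp.

(2) For each $\kappa'\in\mathcal K$ we have $N\alpha/p\ge\min\{1,N(1-1/\kappa_1)/p\}$ and $qg\le\sqrt{q/p}\to0$. Hence there is a constant $a_0>0$ such that every tuning in the grid has $a\ge a_0$ for large $n$. All these tunings are admissible with $\eta=c_0\delta$. Fix an integer $d$ with $(1+\delta)^{-d}\le a_0^2\eta/2$, and let

$$\sigma_d=(p^{-1}\operatorname{tr}\boldsymbol\Sigma^d)^{1/d}\le\|\boldsymbol\Sigma\| .$$

We use the moment theorem for sample covariance matrices (Yin (1986); Bai and Silverstein (2010), Chapter 4). If $\|\boldsymbol\Sigma\|$ is bounded and $p/N\to c$, then for each fixed $i$,

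$$p^{-1}\operatorname{tr}(\mathbf S_e/N)^i=p^{-1}\operatorname{tr}\boldsymbol\Sigma^i+\pi_i+o_p(1).$$

Here $\pi_i$ is a known polynomial in $p/N$ and the $p^{-1}\operatorname{tr}\boldsymbol\Sigma^t$ with $t<i$, homogeneous of degree $i$ in $\boldsymbol\Sigma$. Solving these relations recursively gives a scale-equivariant estimator $\hat\sigma_d$, which is well defined and positive whp. Since the condition number is at most $\kappa_2$, $\hat\sigma_d/\sigma_d\to1$ in probability.

Let $\hat\sigma^2$ be the least integer power of $1+\delta$ that exceeds $(1+\delta)^2\hat\sigma_d$. Apply the estimator of part (1) to $\mathbf Y/\hat\sigma$. Whp $\hat\sigma^2$ is one of at most four nonrandom numbers $\sigma^2$ in $[(1+\delta)\sigma_d,(1+\delta)^4\sigma_d]$. It suffices to treat each of them.

By Markov's inequality, at most $p(1+\delta)^{-d}$ roots of $\boldsymbol\Sigma/\sigma^2$ exceed one. The corresponding roots of $\mathbf T$ are at most $1/a_0$, and the others are at most one. So (7) holds for every tuning in the grid, and whp none of the estimators exceeds $j_*$.

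Finally, $\boldsymbol\Sigma/\sigma^2\ge\{\kappa(1+\delta)^4\}^{-1}\mathbf I$. Since $a>0$, the bound (9) loses at most a factor $(1+\delta)^4$. For small $\delta$, Theorem 1 and (17) again give $\hat j_{\kappa',\delta}=j_*$ whp. ∎
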